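# The Smallest Stepsize for Policy Gradient Adaptive Control of Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient adaptive control (PGAC) follows a drifting linear plant by taking one gradient step per sample on the frozen-time linear quadratic cost. Its existing analysis needs a stepsize at least proportional to the drift $\delta$ per sample. In this paper, we ask how small the stepsize can be. We consider plants with $n$ states and $m$ inputs in a compact set of controllable pairs, and stabilizing initial gains of bounded cost. With exact frozen-time models, the smallest stepsize that guarantees stability has worst-case order $\delta^3$ for $n=m=1$, $\delta^{5/2}$ for $n=2$ and $m=1$, $\delta^2$ for $n=1$ and $m\ge2$, and $\delta$ for $n,m\ge2$. In the remaining case $n\ge3$, $m=1$, order $\delta^{3n/(2n-1)}$ suffices, and our lower bound does not match. Hence stepsizes of order $o(\delta)$ are always available exactly when $\min\{n,m\}=1$. The upper bounds tolerate model errors of order $\delta$. For scalar plants with a fixed input gain, we also find the exact leading constant.

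**Keywords:** Adaptive control; linear quadratic regulator; policy gradient; time-varying systems.

## 1. Introduction

Adaptive control of linear time-varying (LTV) systems requires a policy that changes with the plant. One approach solves a linear quadratic regulator (LQR) problem for each new model estimate [4, 5]. Policy gradient adaptive control (PGAC) instead takes a single gradient step per sample. It was developed for time-invariant plants in [2], building on the convergence theory of [3].

Zhao and Dörfler [1] extended PGAC to plants that drift by at most $\delta$ per sample. They advocate the stepsize $\eta$ as a way to limit the effect of noisy estimates on the policy, and their Theorem 1 places only upper bounds on $\eta$. A lower bound is needed as well, since a gain that barely moves cannot follow the plant. Their proof uses one implicitly. The lemma on boundedness of the cost in [1, Appendix C] absorbs a term $\bar p_{10}\delta$ into $\eta/(2\bar\mu)$, which requires $\eta\ge2\bar\mu\bar p_{10}\delta$. The ratio $\delta/\eta$ also governs standard tracking bounds in time-varying optimization [6].

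However, it is not clear that the stepsize must be proportional to the drift. The LQR cost diverges at the boundary of the stabilizing set [7], so a lagging gain meets a large gradient. This may compensate for a small stepsize. On the other hand, a discrete step can cross the boundary, the gain can grow without bound, and a sequence of stable closed-loop matrices can be unstable. Studies of perturbed LQR gradient flows [8] and of their boundary behavior [9] concern a fixed plant and do not settle these issues.

We determine which effect prevails. The contributions are the following.

- We certify practical exponential stability for all sufficiently small stepsizes above a constant multiple of $\delta^{\alpha}$. The exponent $\alpha$ depends only on $(n,m)$ and exceeds one when $\min\{n,m\}=1$. The certificate holds for every compact family of controllable plants and allows model errors of order $\delta$.
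- We prove that $\alpha$ is optimal in the worst case, except for single-input plants with $n\ge3$, where our bounds do not match. The counterexamples use exact models and identity weights.
- For second-order single-input plants, we separate two thresholds. Order $\delta^3$ keeps every gain frozen-time stabilizing, but stability of the state needs order $\delta^{5/2}$ in the worst case.
- For $n,m\ge2$, we construct uniformly controllable plants that drift by $O(\eta)$ and drive the gain to infinity exponentially.

Section 2 recalls the LQR and PGAC, and Section 3 states the problem. Section 4 gives the upper and lower bounds. Section 5 solves two examples in closed form, and Section 6 concludes. The appendices contain the proofs.

## 2. Preliminaries

### 2.1 The frozen-time LQR

Let $\Theta=[B,A]$ with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and fix $Q,R\succ0$. A gain $K$ *stabilizes* $\Theta$ if $F=A+BK$ is Schur stable. Its cost and policy gradient are [3]

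$$C(\Theta,K)=\operatorname{Tr}\big((Q+K^\top RK)\Sigma\big),\qquad \nabla C=2(RK+B^\top PF)\Sigma, \tag{1}$$

where $\Sigma=I+F\Sigma F^\top$ and $P=Q+K^\top RK+F^\top PF$. The gradient vanishes only at the optimal gain [3], whose cost is denoted by $C^*(\Theta)$. We write $G=\|\nabla C\|_F$.

### 2.2 Policy gradient adaptive control

Consider the LTV system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad \Theta_t=[B_t,A_t].$$

Given model estimates $\hat\Theta_t$ and a probing signal $e_t$, PGAC [1] uses

$$u_t=K_tx_t+e_t,\qquad K_{t+1}=K_t-\eta\nabla C(\hat\Theta_{t+1},K_t). \tag{2}$$

The update is defined when $K_t$ stabilizes $\hat\Theta_{t+1}$. The closed-loop matrix is $F_t=A_t+B_tK_t$.

## 3. Problem formulation

**Assumption 1 (Controllability and slow variation).** All $\Theta_t$ lie in a compact set $\mathcal P$ of controllable pairs, and $\|\Theta_{t+1}-\Theta_t\|\le\delta$. The signals $e_t$ and $w_t$ are bounded.

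**Assumption 2 (Initialization and identification).** The gain $K_0$ stabilizes $\Theta_0$ with $C(\Theta_0,K_0)\le c_0$. Moreover, $\|\hat\Theta_t-\Theta_t\|\le\epsilon$ for all $t$.

Under the persistent excitation assumption of [1], normalized sliding-window least squares gives $\epsilon=(L\delta+w_m)/\gamma$. Here $L$ is the window length, $w_m$ the noise bound and $\gamma$ the excitation level.

The closed loop is *practically exponentially stable* (PES) if $\|x_t\|\le c\rho^{t-s}\|x_s\|+r$ for all $t\ge s\ge 0$, with constants $c$, $r$ and $\rho<1$.

**Definition 1 (Admissible stepsize).** A stepsize $\eta>0$ is *admissible* if, whenever Assumptions 1 and 2 hold,

(i) $K_t$ stabilizes $\hat\Theta_{t+1}$ and $\Theta_t$ for every $t$;

(ii) the closed loop is PES.

We denote by $\eta_*(\delta)$ the infimum of the admissible stepsizes for $\epsilon=0$.

**Problem 1.** Find the order of $\eta_*(\delta)$ as $\delta\to0$, in the worst case over the data $(\mathcal P,Q,R,c_0)$ with given $n$ and $m$.

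Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these data, unless stated otherwise.

## 4. The smallest admissible stepsize

The following table defines the exponents $\alpha$ and $\alpha'$ used in this section. Here $q$ is the largest odd integer not exceeding $n$.

| Dimensions | $\alpha$ (sufficient) | $\alpha'$ (necessary) | Failure at small stepsizes |
|---|---|---|---|
| $n=m=1$ | $3$ | $3$ | the plant crosses the stability boundary |
| $n=2,\ m=1$ | $5/2$ | $5/2$ | parametric resonance of the state |
| $n=1,\ m\ge2$ | $2$ | $2$ | the gain grows to order $1/\delta$ |
| $n\ge3,\ m=1$ | $3n/(2n-1)$ | $2+1/q$ | the gain oscillates out of a thin valley |
| $n,m\ge2$ | $1$ | $1$ | the gain grows without bound |

### 4.1 Certificates for small stepsizes

When $\eta\ll\delta$, the gain can approach the stability boundary and the cost $C$ can be large. The usual slow-variation argument [10], which also underlies sequential stability [1, 11], then requires the closed-loop matrix to change by $O(C^{-2})$ per sample. This is too restrictive for our purpose, so we first give a different criterion.

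For a Schur stable $F$, let $\chi(z)=\det(zI-F)$ and

$$J(F)=\frac1{2\pi}\int_0^{2\pi}|\chi(e^{\mathrm i\theta})|^{-2}\,d\theta .$$

**Lemma 1.** *For every $n$ and $\bar f$ there is $c\ge1$ with the following property. Let $F_t\in\mathbb R^{n\times n}$ be Schur stable with $\|F_t\|\le\bar f$, $J(F_t)\le\bar J$ and $\|F_{t+1}-F_t\|\le1/(c\bar J)$. Then*

$$\|F_{t-1}\cdots F_s\|\le c\sqrt{\bar J}\,\Big(1-\frac1{c\bar J}\Big)^{t-s},\qquad t\ge s .$$

For single-input plants in $\mathcal P$ we have $J\asymp C$, so a variation of order $C^{-1}$ is allowed. The proof uses a Lyapunov matrix that is polynomial in $F$, and therefore stays Lipschitz up to the stability boundary.

Define

$$g=1+\frac{\delta+2\epsilon}{\eta},\qquad \Lambda=g^{n/(n+1)} .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. There exist $\nu>0$ and $c\ge1$, depending only on $(\mathcal P,Q,R,c_0)$, such that $\eta$ is admissible whenever*

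$$\eta\le\nu,\qquad \delta+2\epsilon\le\nu\,\eta^{1/\alpha}. \tag{3}$$

*In this case, for all $t\ge s$,*

$$\|x_t\|\le c\sqrt\Lambda\Big(1-\frac1{c\Lambda}\Big)^{t-s}\|x_s\|+c^2\Lambda^{3/2}\sup_j\|B_je_j+w_j\| . \tag{4}$$

*For $n=2$ and $m=1$, property (i) of Definition 1 holds even with $\alpha$ replaced by $3$ in (3).*

Thus a given stepsize tolerates drift of order $\eta^{1/\alpha}$. For single-input plants of any dimension this is more than $\eta^{2/3}$, compared with order $\eta$ in the proof of [1]. The price of lagging is the factor $\Lambda$ in (4). For $n,m\ge2$, sufficiency is essentially the argument of [1] with the lower bound on $\eta$ made explicit.

### 4.2 Lower bounds

**Theorem 2.** *Let $Q=I$, $R=I$ and $\epsilon=0$. For every $n$ and $m$, there exist a compact set $\mathcal P$ of controllable pairs and constants $c_0,\nu'>0$ such that, for $0<\delta\le\nu'$, no stepsize $\eta\le\nu'\delta^{\alpha'}$ is admissible.*

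*For $n=2$ and $m=1$, the counterexample satisfies (i), but its state is unbounded with $e_t=w_t=0$. In all other cases, (i) fails in finite time.*

Theorems 1 and 2 solve Problem 1 whenever $\alpha=\alpha'$. They also give a dichotomy in all dimensions.

**Corollary 1.** *We have $\eta_*(\delta)=o(\delta)$ for all data $(\mathcal P,Q,R,c_0)$ of dimensions $(n,m)$ if and only if $\min\{n,m\}=1$.*

### 4.3 Discussions

For $n=2$ and $m=1$, consider the range $\delta^3\ll\eta\ll\delta^{5/2}$. Every gain produced by PGAC is then frozen-time stabilizing, whatever the plant sequence, and yet the state can diverge. Monitoring closed-loop eigenvalues would not detect this failure. The same example shows that the order $1/\bar J$ in Lemma 1 cannot be improved for $n=2$.

The plant sequences in Theorem 2 are chosen with knowledge of $\eta$, and the models are exact. The lower bounds therefore constrain every guarantee that uses the estimator only through an error bound. They make no claim about typical plant sequences or about the trajectories of a particular estimator.

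## 5. Case studies

We now treat the two extreme rows of the table analytically.

### 5.1 Scalar systems

**Theorem 3.** *Let $n=m=1$, $B_t\equiv b\ne0$, $A_t\in[-\bar a,\bar a]$ with $\bar a>1$, and $c_0\ge Q$. Then*

$$\eta_*(\delta)=\Big(\frac{8}{27\,Qb^2}+o(1)\Big)\delta^3\qquad(\delta\to0).$$

At distance $y$ from the stability boundary, a gradient step moves the pole inward by at least about $\eta Qb^2/(2y^2)$. The new distance is therefore at least about $(27\eta Qb^2/8)^{1/3}$, and this must exceed the next drift. For $Q=b=1$ and $\delta=10^{-2}$, the leading term of $\eta_*$ is about $3\times10^{-7}$.

### 5.2 Gain windup with several inputs

We list the controllability indices [12] as $\mu_1\ge\dots\ge\mu_m\ge0$, with sum $n$.

**Theorem 4.** *Let $Q=I$, $R=I$, $\epsilon=0$, and fix any list with $\mu_1\ge\mu_m+2$. There exist a compact set $\mathcal P$ of controllable pairs and constants $c_0,c$ with the following property. For each $\eta\in(0,1]$, some initial gain and plant sequence satisfy Assumptions 1 and 2 with $\delta=c\eta$, and*

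$$A_{t+1}+B_{t+1}K_t\ \text{ is nilpotent},\qquad \|K_t\|\ge(1+\eta)^t\qquad\text{for all }t .$$

*All limit points of this plant sequence have indices $\mu$. For every sufficiently large $t$, another choice of $\Theta_{t+1}\in\mathcal P$ within $c\eta$ of $\Theta_t$ is not stabilized by $K_t$.*

The list $(n,0,\dots,0)$ qualifies whenever $n,m\ge2$, and it describes a redundant actuator that fades. The list $(3,1)$ shows that windup also occurs when $B_t$ stays uniformly of full column rank.

## 6. Conclusions

We have determined the worst-case order of the smallest admissible PGAC stepsize, except for single-input plants with at least three states. For those plants the exponent lies between $3n/(2n-1)$ and $2+1/q$, and its exact value remains open. The corresponding thresholds for natural gradient and Gauss–Newton updates are a further question.

## Appendix A. Proof of Lemma 1

Let $F$ be Schur stable, $\chi^*(z)=\det(I-zF)$ and $D=\chi^*(F)$. With $\mathcal L(X)=\sum_{j\ge0}(F^\top)^jXF^j$, define

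$$S=\mathcal L(D^\top D),\qquad V(F)=\mathcal L(S).$$

Then $V-F^\top VF=S$ and $V\succeq S$.

Write $1/\chi^*(z)=\sum_j\psi_jz^j$. Parseval's identity gives $\sum_j\psi_j^2=J(F)$. Since $x=\sum_j\psi_jF^jDx$, the Cauchy–Schwarz inequality yields $\|x\|^2\le J(F)\,x^\top Sx$. Hence $S\succeq I/J(F)$.

Next, write $\operatorname{adj}(I-zF^\top)=\sum_{i<n}M_iz^i$, where each $M_i$ is polynomial in the entries of $F$. Comparing coefficients in $\chi^*(z)\sum_j(zF^\top)^j=\sum_iM_iz^i$ gives

$$\mathcal L(XD)=\sum_{i<n}M_iXF^i .$$

Finite formulas of this type are classical [13]. Thus $\mathcal L(XD)$, and by transposition $\mathcal L(D^\top X)$, are polynomial in $(F,X)$. It follows that $V(F)=\mathcal L\big(D^\top\mathcal L(D)\big)$ is polynomial in $F$.

Let $c_1$ bound the norm and the Lipschitz constant of this polynomial on $\|F\|\le\bar f$. For $c\ge2c_1\bar f^2$,

$$F_t^\top V(F_{t+1})F_t\preceq V(F_t)-\frac{I}{2\bar J}\preceq\Big(1-\frac1{2c_1\bar J}\Big)V(F_t).$$

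Together with $I/\bar J\preceq V(F_t)\preceq c_1I$, this proves the lemma after enlarging $c$. ∎

## Appendix B. The single-input cost

Let $m=1$, let $\Theta$ range over a compact set of controllable pairs, and let $K$ be stabilizing. Write $\chi(z)=z^n+a_1z^{n-1}+\dots+a_n$ and $h=\max_{|z|=1}|\chi(z)|^{-1}$. The symbol $\oint$ denotes the mean over the unit circle.

The map $K\mapsto a$ is an affine bijection that depends smoothly on $\Theta$. Hence stabilizing gains are bounded, and the gradients in $K$ and in $a$ have comparable norms. By Parseval's identity,

$$C=\oint\frac{N}{|\chi|^2},\qquad N(z)=\big\|(Q+K^\top RK)^{1/2}\operatorname{adj}(zI-F)\big\|_F^2 . \tag{5}$$

Controllability gives $\operatorname{rank}(zI-F)\ge n-1$, so the adjugate never vanishes. By compactness, $N\asymp1$, and its derivatives are bounded.

We use the following standard facts on reflection coefficients [14, 15]. Put $\chi_0=1$ and

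$$\chi_j(z)=z\chi_{j-1}(z)+r_jz^{j-1}\chi_{j-1}(1/z). \tag{6}$$

Then $r\mapsto\chi_n$ is a diffeomorphism from $(-1,1)^n$ onto the real monic Schur polynomials of degree $n$. Moreover, $J=\prod_j(1-r_j^2)^{-1}$, and the moments $J^{-1}\oint z^k|\chi_n|^{-2}$ with $|k|\le n$ are polynomials in $r$.

**Lemma 2.** *In this setting, the following hold.*

*(a) We have $1\lesssim h\lesssim J\asymp C$. For a small constant $c$, all pairs within distance $c/h$ of $(\Theta,K)$ are stabilizing. On this ball, $C$ and $h$ change by a factor of at most $2$, and the derivatives of $C$ of order $j\le3$ are $O(Ch^j)$.*

*(b) We have $C=W(\Theta,r)/\prod_j(1-r_j^2)$, where $W$ is smooth and positive up to the boundary of the cube.*

*(c) We have $C^{1+1/n}+\|\partial_\Theta C\|+h^2\lesssim1+G$.*

**Proof.** (a) Since $\chi$ has bounded coefficients, $|\chi|\le2/h$ on an arc of length $\gtrsim1/h$. Thus $J\gtrsim h$. On the ball, the relative change of $\chi$ on the circle is $O(c)$. Apply Rouché's theorem and differentiate (5).

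(b) The function $N$ is a trigonometric polynomial of degree less than $n$, with coefficients smooth in $(\Theta,r)$. So $W=C/J$ is smooth, and $W\ge\min N\gtrsim1$.

(c) By (b),

$$\partial_{r_j}C=C\Big(\frac{2r_j}{1-r_j^2}+\partial_{r_j}\log W\Big). \tag{7}$$

The left side is $O(G)$, so $C/(1-r_j^2)\lesssim C+G$. The geometric mean over $j$ gives $C^{1+1/n}\lesssim C+G$, and hence $C^{1+1/n}\lesssim1+G$.

The derivative in $\Theta$ at fixed $r$ is $O(C)$ by (b). It differs from the derivative at fixed $K$ by $O(G)$. This bounds $\partial_\Theta C$.

Finally, let $\lambda_i$ be the roots of $\chi$, and differentiate (5) in the coefficient direction $v=z\chi'-n\chi$. On the circle,

$$2\operatorname{Re}\frac v\chi=\sum_i\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2}-n .$$

Since $|\chi^*|^{-2}$ is subharmonic in the disk and equals $|\chi|^{-2}$ on the circle,

$$|\chi^*(\lambda_i)|^{-2}\le\oint\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2}\,|\chi|^{-2}\lesssim C+G .$$

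Given $|z|=1$, take the root $\lambda_i$ nearest to $z$. Then $|1-\bar\lambda_j\lambda_i|\le2|z-\lambda_j|$ for all $j$, so $|\chi^*(\lambda_i)|\le2^n|\chi(z)|$. This bounds $h^2$. ∎

For $n=2$ we need a more explicit form. Stability means that $p_0=1-a_2$ and $p_\pm=1\pm a_1+a_2$ are positive. The Yule–Walker equations give $\oint|1\pm z|^2|\chi|^{-2}=2/(p_0p_\pm)$, and therefore

$$C=\frac{N(1)}{2p_0p_+}+\frac{N(-1)}{2p_0p_-}. \tag{8}$$

**Lemma 3.** *Let $n=2$, $p=\min\{p_0,p_+,p_-\}$ and $H=C/p^2$. Within distance $cp$ of $(\Theta,K)$, for a small constant $c$, the derivatives of $C$ of order $j\le3$ are $O(C/p^j)$. Moreover,*

$$p^{-2}+C^{3/2}+H^{2/3}\lesssim1+G .$$

*If $G$ is sufficiently large, then $\langle\nabla C,\nabla^2C\,\nabla C\rangle\gtrsim HG^2$.*

**Proof.** Formula (8) gives the derivative bounds and $p^{-1}\lesssim C\lesssim p^{-2}$.

Since $2p_0+p_++p_-=4$, the largest of the three factors is at least $1$. Differentiate (8) in the smallest factor, holding the second smallest fixed. The terms containing the smallest factor make up a fixed fraction of $C$, and all other contributions to the derivative are $O(C)$. Hence $G\asymp C/p$ for small $p$, and $C/p\lesssim1+G$ in all cases. The displayed bound follows.

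The three factors are affine in $K$. So each term of (8) becomes locally log-convex after multiplication by $e^{c'\|K\|^2}$, for a constant $c'$. The same then holds for their sum, which gives

$$\langle\nabla C,\nabla^2C\,\nabla C\rangle\ge G^4/C-O(CG^2).$$

If $G$ is large, then $p$ is small and $G^2/C\asymp H\gg C$. ∎

## Appendix C. Proof of Theorem 1

Enlarge $\mathcal P$ to a compact neighborhood consisting of controllable pairs. For small $\nu$ it contains all estimates and the segments between consecutive ones.

Let $\zeta_t=(\hat\Theta_{t+1},K_t)$, and write $C_t,G_t$ for the values at $\zeta_t$. Consecutive estimates differ by at most $\eta g$, so

$$\|\zeta_{t+1}-\zeta_t\|\lesssim\eta(g+G_t),\qquad\|(\Theta_t,K_t)-\zeta_t\|\lesssim\eta g . \tag{9}$$

Sublevel sets of $C$ over $\mathcal P$ are compact. Hence $C_0\le2c_0$ for small $\nu$.

In each case below, we first fix a large constant $M$ and then take $\nu$ small. The symbol $o(1)$ denotes a quantity that tends to zero with $\nu$ for fixed $M$, and $\lesssim_M$ allows constants to depend on $M$. If $\alpha>1$, then (3) implies

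$$\eta\,g^{\alpha/(\alpha-1)}=o(1). \tag{10}$$

It suffices to prove (i) and $\|F_{t-1}\cdots F_s\|\le c\sqrt\Lambda\,(1-1/(c\Lambda))^{t-s}$. Then (4) follows by variation of constants.

### C.1 The case $n,m\ge2$

Take $M\ge2c_0+\max_{\mathcal P}C^*+2$. Near the compact set $\{C\le M\}$, the first two derivatives of $C$ are bounded. So $C_t\le M$ implies $C_{t+1}\le C_t-\eta G_t^2+o(1)\eta$.

On the compact set $\{M-1\le C\le M\}$, $G$ is bounded away from zero. Thus $C_t\le M$ for all $t$, by induction. By (9), $F_t$ is stable, $J(F_t)\lesssim_M1$ and $\|F_{t+1}-F_t\|=o(1)$. Lemma 1 applies.

### C.2 The case $n\ge3$, $m=1$

Here (10) reads $\eta\Lambda^3=o(1)$. We prove $C_t\le M\Lambda$ by induction.

Lemma 2(a) gives $G_t\lesssim C_t^2$, and $g\le\Lambda^2$. So both distances in (9) are $o(1)/\Lambda$, within the radius of Lemma 2(a). Taylor's formula and Lemma 2(c) give

$$C_{t+1}\le C_t-\eta G_t^2+O\big(\eta g(1+G_t)\big)+o(1)\,\eta(g+G_t)^2 .$$

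If $C_t\ge M\Lambda/2$, then $1+G_t\gtrsim Mg$ by Lemma 2(c), and so $C_{t+1}\le C_t$. Otherwise $C_{t+1}\le2C_t\le M\Lambda$.

Therefore $F_t$ is stable, $J(F_t)\lesssim_M\Lambda$ and $\|F_{t+1}-F_t\|=o(1)/\Lambda$. Lemma 1 applies.

### C.3 The case $n=2$, $m=1$

First assume only $\eta g^{3/2}=o(1)$, which is (10) for the exponent $3$. We prove $G_t\le Mg$ by induction.

By Lemma 3, $\eta H=o(1)$, and both distances in (9) are $o(1)p$. So $\zeta_{t+1}$ and $(\Theta_t,K_t)$ are stabilizing, and

$$\nabla C(\zeta_{t+1})=\big(I-\eta\nabla^2C(\zeta_t)\big)\nabla C(\zeta_t)+O(\eta Hg).$$

If $G_t\ge Mg/2$, the last claim of Lemma 3 gives $G_{t+1}\le G_t-\eta H\big(c_1G_t-O(g)\big)\le G_t$, for a constant $c_1>0$. Otherwise $G_{t+1}\le G_t+o(1)g\le Mg$. This proves (i).

It follows that $J(F_t)\lesssim_Mg^{2/3}=\Lambda$ and $\|F_{t+1}-F_t\|\lesssim_M\eta g$. For $\alpha=5/2$, (10) reads $\eta g^{5/3}=o(1)$, and Lemma 1 applies.

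### C.4 The case $n=1$

At $\zeta_t=([b,a],K)$, set

$$f=a+bK,\qquad y=1-f^2,\qquad k=(Q+K^\top RK)^{1/2},\qquad U=k|f|/y^2 .$$

Then $k\asymp1+\|K\|$, $\|b\|\asymp1$ and

$$\nabla C=\frac{2RK}{y}+2\operatorname{sgn}(f)\,kU\,b^\top,\qquad \frac1y\lesssim1+\sqrt{U/k}. \tag{11}$$

In particular, $G\lesssim k(1+U)$.

We prove by induction that $U\le Mg$ and $\|K\|\le M^2g$. For $m=1$ we have $k\lesssim1$ and $\eta g^{3/2}=o(1)$. For $m\ge2$ we have $k\lesssim_Mg$ and $\eta g^2=o(1)$. In both cases, (11) yields

$$\eta gk/y=o(1),\qquad \eta k^2/y^3=o(1). \tag{12}$$

In one step, $|\Delta k|/k\lesssim\eta(1+U)=o(1)$ and

$$\Delta f=-2\eta\operatorname{sgn}(f)\,kU\|b\|^2+O\big(\eta k\sqrt M g\big).$$

By (12), $|\Delta f|=o(1)y$, so $\zeta_{t+1}$ is stabilizing. Since $\partial U/\partial|f|\asymp k/y^3$, we also get $|\Delta U|=o(1)g$. This settles the case $U\le Mg/2$.

If $U>Mg/2$, the first term of $\Delta f$ dominates, and it is $o(1)|f|$ by (12). So $|f|$ decreases by an amount of order $\eta kU$. For a constant $c_1>0$,

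$$\Delta U\le-c_1\eta\frac{k^2U}{y^3}+O(\eta U^2)\le-\eta\frac{kU}{y^2}\Big(c_1\frac ky-O(1)\Big)<0,$$

because $k/y\gtrsim\sqrt U$ is large.

The bound on $\|K\|$ is automatic for $m=1$. For $m\ge2$, (11) and $|bK|\lesssim1$ give, for a constant $c_2>0$,

$$\Delta\|K\|^2\le-\eta\big(c_2\|K\|^2-O(Mgk)-o(1)k^2\big).$$

This is negative when $\|K\|\ge M^2g/2$. Otherwise the bound persists because $\|\Delta K\|=o(1)k$. The induction is complete.

Finally, $|F_t-f|\lesssim\eta gk=o(1)y$. Thus $1-|F_t|\gtrsim_Mg^{-1/2}=\Lambda^{-1}$, which gives the required decay. ∎

## Appendix D. Proof of Theorem 2

The cases $n=m=1$ and $n,m\ge2$ follow from Theorems 3 and 4. We treat the other three.

### D.1 The case $n=1$, $m\ge2$

Let $\mathcal P=\{A=3,\ \|B\|=1\}$, and work in the plane of the first two inputs. Write $k_t=\|K_t\|$ and take $k_0=5$. Let $B_{t+1}^\top$ be the unit vector at the counterclockwise angle $\arccos(-5/(2k_t))$ from $K_t$, and put $B_0=B_1$. Then $3+B_{t+1}K_t=1/2$, and (11) gives

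$$\nabla C=\tfrac83K_t+\tfrac{16}9(1+k_t^2)B_{t+1}^\top,\qquad\langle K_t,\nabla C\rangle\le-k_t^2 .$$

Hence $k_{t+1}\ge(1+\eta)k_t$ and $\|B_{t+2}-B_{t+1}\|\lesssim\eta k_t$. For $\eta\le\nu'\delta^2$, this drift is at most $\delta/2$ while $k_t\le10/\delta$.

At the first $t$ with $k_t>10/\delta$, turn $B_{t+1}^\top$ toward $K_t$ by a further angle $\delta/2$. This raises $B_{t+1}K_t$ by at least $k_t\delta/4>2$, so (i) fails.

### D.2 The case $n=2$, $m=1$

Here and in D.3 we use companion pairs. The matrix $A$ has first row $-(a^0)^\top$ and ones on the subdiagonal, and $B=-\mathbf e_1$, where $\mathbf e_j$ are the standard basis vectors. The closed-loop coefficients are $a=a^0+K^\top$. The family $\mathcal P$ is given by a closed ball of vectors $a^0$ that contains $a-K^\top$ for all stable $a$ and all $\|K\|\le3$. We start from $a^0=0$ and $K_0=0$.

Let $\tau$ be a small constant multiple of $\sqrt\delta$. Then $\eta\tau^{-5}$ is as small as we wish when $\nu'$ is small.

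**Prescribing the closed loop.** Consider any sequence $a(t)$ with $a(0)=0$, $p\ge\tau/2$ and increments $O(\tau^2)$. Within distance $\tau^2$ of these points, Lemma 3 gives $\eta G\lesssim\eta\tau^{-3}\ll\tau^2$, as long as $\|K\|\le3$.

By Brouwer's theorem, the equation $a'=a(t)+\eta\nabla C^\top$ has a solution within $\tau^2$ of $a(t)$. Here the gradient is taken at the gain $K_{t-1}$ and the plant $a^0=a'-K_{t-1}^\top$. Choose this plant as $\Theta_t$. Then $F_t$ has coefficients $a(t)$, property (i) holds, and the drift is $O(\tau^2)\le\delta$.

It remains to choose $a(t)$ so that the state grows while the gain stays bounded.

**Stations.** Call *stations* the four points where $(p_0,p_+)$ or $(p_0,p_-)$ equals $(\tau,2\tau)$ or $(2\tau,\tau)$. Within distance $o(\tau)$ of them, (8) gives $C\asymp\tau^{-2}$ and

$$-\nabla C=\frac C\tau\Big(\big(\pm\tfrac12,-\tfrac12\big)+o(1)\Big)\quad\text{or}\quad-\nabla C=\frac C\tau\Big(\big(\pm1,\tfrac12\big)+o(1)\Big). \tag{13}$$

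Each of the four sign patterns occurs at one station.

**Travel.** On segments between stations, $4a_2-a_1^2=p_+p_--p_0^2\ge\tau$. Let $\lambda$ be the root of $\chi$ with $\operatorname{Im}\lambda>0$. For the state $x=(\xi_1,\xi_2)$, put $Z=\xi_1-\bar\lambda\xi_2$. Then

$$|Z|^2=\xi_1^2+a_1\xi_1\xi_2+a_2\xi_2^2\gtrsim\tau\|x\|^2 .$$

One step of the dynamics multiplies $Z$ by $\lambda$, and $|\lambda|^2\ge1-2\tau$. Changing $a$ by $\tau^2$ multiplies $|Z|^2$ by $1+O(\tau)$.

So travel between two stations takes $O(\tau^{-2})$ steps. It lowers $\log|Z|^2$ by at most $O(1/\tau)$ and moves the gain by $O(\eta\tau^{-5})$.

**Pumping.** At a station, $\operatorname{Im}\lambda\asymp\sqrt\tau$. Keep $\lambda$ fixed, put $\phi=\arg(\lambda Z)$, and add $-8\tau\operatorname{Im}\lambda\,\sin2\phi$ to $a_1$. Since $\operatorname{Im}(\lambda Z)=\xi_1\operatorname{Im}\lambda$, the next value of $Z$ satisfies

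$$Z^+=|\lambda Z|\big(e^{\mathrm i\phi}+8\tau\sin2\phi\,\sin\phi\big),\qquad|Z^+|^2\ge(1-2\tau)(1+8\tau\sin^22\phi)\,|Z|^2 .$$

Modulo $2\pi$, the angle $2\phi$ moves by a constant of order $\sqrt\tau$ per step, up to an error $O(\tau)$. Hence the mean of $\sin^22\phi$ over each revolution is $1/2+o(1)$. So $\log|Z|^2$ grows by at least $\tau$ per step on average.

The added term is $O(\tau^{3/2})$ and has increments $O(\tau^2)$. We switch it on and off when $\sin2\phi=O(\sqrt\tau)$, which happens every $O(\tau^{-1/2})$ steps.

**The cycle.** Take $x_0=\mathbf e_1$ and travel along a segment from $a=0$ to a station. The state stays nonzero, and the gain moves by $O(\eta\tau^{-5})$. Then repeat the following round.

1. Travel to a station where (13) opposes the signs that both entries of $K$ have at the start of the round.
2. Pump there for about $M\tau^{-2}$ steps.

For a large constant $M$, pumping dominates travel. Each round increases $\log|Z|^2$ by at least $1/\tau$, and the net change of each entry of $K$ opposes its initial sign. During a round the gain moves by $O(M\eta\tau^{-5})\le1$. Its entries therefore lie in $[-1,1]$ between rounds and in $[-2,2]$ at all times. The construction continues forever, and the state is unbounded.

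### D.3 The case $n\ge3$, $m=1$

Use the companion family of D.2. Set $r_0=1$ and $r_{q+1}=0$, which for even $n$ fixes $r_n=0$. By (6),

$$a_1=\sum_{j\le q}r_{j-1}r_j,\qquad|\chi(-1)|=\prod_{j\le q}\big(1+(-1)^jr_j\big). \tag{14}$$

**A valley.** For $j\le q$, consider the equations

$$(1-r_j^2)(r_{j-1}+r_{j+1})=\tau\big(2r_j+(1-r_j^2)\,\partial_{r_j}\log W\big),$$

where $\partial_{r_j}\log W$ is evaluated at the plant $a^0=a(r)-K^\top$. At $\tau=0$, the point $r_1=\dots=r_q=1$ is a solution with an invertible diagonal Jacobian. The implicit function theorem gives a smooth solution $r(\tau,K)$ for $0\le\tau\le\tau_0$ and $\|K\|\le3$, with $1-r_j\asymp\tau$.

By (7) and (14), this solution satisfies $\partial_{r_j}C=(C/\tau)\,\partial_{r_j}a_1$. Thus $\partial_{a_1}C=C/\tau$, and $\partial_{a_j}C=0$ for $2\le j\le q$. For even $n$, the relations $\partial_{r_n}C=O(C)$ and $a_n=r_n$ give $\partial_{a_n}C=O(C/\tau)$. Hence

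$$C\asymp\tau^{-q},\qquad G\asymp\tau^{-q-1},\qquad\omega:=|\chi(-1)|\asymp\tau^{(q+1)/2},\qquad h\asymp1/\omega .$$

The last relation uses $h\ge1/\omega$ and Lemma 2(c).

**Steering.** Fix a large constant $M$. Define $\tau_1$ by $\eta\tau_1^{-2q-1}=M$, and put $\sigma=\eta\tau_1^{-q-1}=M\tau_1^q$.

Choose $\Theta_{t+1}$ so that $(\Theta_{t+1},K_t)$ first has reflection coefficients $\theta\,r(\tau_0,K_t)$, with $\theta$ increasing from $0$ to $1$. Then use $r(\tau,K_t)$, with $\tau$ decreasing to $\tau_1$. Every gradient step is $O(\sigma)$.

Change the parameter by a large constant multiple of $\sigma$ per step. The gain then moves by at most $1$ in total, and the drift is $O(\sigma)$. For fixed $M$ we have $\sigma\asymp\eta^{q/(2q+1)}$, so this drift is allowed when $\eta\le\nu'\delta^{2+1/q}$.

Call the final point $\zeta^*$, with coefficients $a^*$. From now on, $C$, $h$ and $\omega$ denote values at $\zeta^*$, and $o(1)$ refers to $\eta\to0$ with $M$ fixed.

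**Curvature.** Put $H=C/\omega^2$, so that $\eta H\asymp M$. Use the coordinates $(\Theta,a)$, and identify coefficient vectors with polynomials. In the ball of Lemma 2(a), (5) shows that the mixed second derivatives of the cost are $O(Ch)=o(H)$. For unit $v$, its Hessian in $a$ is

$$\nabla^2C[v,v]=\oint\frac N{|\chi|^2}\Big(2\frac{|v|^2}{|\chi|^2}+4\operatorname{Re}\frac{v^2}{\chi^2}\Big)+O(Ch).$$

Since $\chi\to z^{n-q}(z+1)^q$, we have $\oint|z+1|\,|\chi|^{-4}=o(H)$. We may therefore replace $v$ by $v(-1)$ with an error $o(H)$. This gives

$$\nabla^2C=\kappa\,\ell\ell^\top+o(H),$$

where $\kappa=O(H)$ is a scalar and $\ell$ is a unit vector with $\ell^\top v$ proportional to $v(-1)$.

To bound $\kappa$ from below, subtract the linear function $(C/\tau_1)a_1$ from the cost. The difference has a critical point at $\zeta^*$ in the variables $r_1,\dots,r_q$, so its Hessian there does not depend on the coordinates. In these variables it is at least a constant multiple of $C\tau_1^{-2}I$, by Lemma 2(b). By (14), $|d\chi(-1)|\lesssim(\omega/\tau_1)\|dr\|$. Thus $\nabla^2C[\mathbf e_1,\mathbf e_1]\gtrsim H$ at $\zeta^*$.

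The third-derivative bound now gives $\kappa\asymp H$ on a ball of radius $\asymp\omega$, with constants independent of $M$.

**Escape.** Let $\rho_0=2\eta G(\zeta^*)$ and $\rho_j=2^j\rho_0$. Since $q\ge3$, we have $\rho_0=O(\sigma)=o(\omega)$. Shift the last plant by $d_0=s\ell$, with $|s|\le\rho_0$, and freeze it. Let $d_j=a-a^*$ after $j$ further updates.

If $\|d_j\|\le2\rho_j$ and $\rho_j\le c_1\omega$, for a small constant $c_1$, then

$$d_{j+1}=d_j-M_j\,\ell\ell^\top d_j+\xi_j,\qquad M_j\asymp M,\qquad\|\xi_j\|\le\rho_0/2+o(1)\rho_j\le\rho_j . \tag{15}$$

We claim that, on some interval of values of $s$, the number $\ell^\top d_j$ covers exactly $[-\rho_j,\rho_j]$, while the part of $d_j$ orthogonal to $\ell$ has norm at most $\rho_j$. This holds for $j=0$. By (15), the values $\pm\rho_j$ are sent beyond $\mp(M_j-2)\rho_j$, and the orthogonal part stays below $2\rho_j$. The intermediate value theorem gives the claim for $j+1$ on a subinterval.

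Apply (15) at the last $j$ with $\rho_j\le c_1\omega$. The two extreme values change $\chi(-1)$ by amounts of order $M\omega$ with opposite signs. For large $M$, one of them reverses the sign of $\chi(-1)$. Every Schur polynomial satisfies $(-1)^n\chi(-1)>0$, so (i) fails. ∎

## Appendix E. Proof of Theorem 3

Put $f_t=A_{t+1}+bK_t$, $y_t=1-|f_t|$ and $\lambda=(27\eta Qb^2/8)^{1/3}$. Stabilizing gains are bounded. By (11), the gradient step moves $f_t$ by $O(\lambda^3/y_t^2)$. For small $y_t$, it moves $f_t$ toward zero by

$$\frac{4\lambda^3}{27y_t^2}\Big(1+\frac{RK_t^2}Q+O(y_t)\Big). \tag{16}$$

Note that $\min_{y>0}\big(y+4\lambda^3/(27y^2)\big)=\lambda$. Fix $\theta\in(0,1/2)$.

*Sufficiency.* Let $\delta\le(1-2\theta)\lambda$ with $\lambda$ small, and suppose $y_t\ge\theta\lambda$. The gradient step is then $O(\lambda/\theta^2)$. After it, the margin $1-|F_{t+1}|$ is at least $(1-\theta)\lambda$. This is immediate if $y_t\ge\sqrt\lambda$, and it follows from (16) otherwise. After the next drift, $y_{t+1}\ge\theta\lambda$. By induction, $\eta$ is admissible.

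*Necessity.* Let $\lambda\le(1-\theta)\delta$ with $\delta$ small, and start from $A_0=A_1=0$ and $K_0=0$. Choose the plants so that $f_t$ increases from $0$ to $1-2\delta/3$ in equal increments between $\delta/4$ and $\delta/2$.

The gradient steps sum to $O\big(\delta^3\sum_{j\ge1}(j\delta)^{-2}\big)=O(\delta)$. Thus $K_t=O(\delta)$ and $|A_t|\le1+O(\delta)<\bar a$. By (16), each step moves $f_t$ by at most $(1+o(1))\lambda^3/(3\delta^2)<\delta/3$, so the required drift is below $\delta$. One further drift of size $\delta$ gives $f_t>1$, and (i) fails.

Letting $\theta\to0$ proves the theorem. ∎

## Appendix F. Proof of Theorem 4

Put $\ell=\mu_1$, $d=\mu_m$ and $i=\ell-d-1\ge1$. We construct a two-input system with state $(x,y)\in\mathbb R^\ell\times\mathbb R^d$. Each remaining index is realized by a decoupled delay line, or by a zero column of $B$. The zero gain is optimal on these blocks, and by (1) it remains unchanged.

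**The plants.** Let $Z$ be the shift with $Z\mathbf e_j=\mathbf e_{j-1}$ and $Z\mathbf e_1=0$, and put $v=\mathbf e_i+\mathbf e_\ell$. Then $v^\top Z^j=\mathbf e_{i+j}^\top$ for $1\le j\le d+1$, and $v^\top Z^j=0$ for larger $j$. On $E=\operatorname{span}(\mathbf e_i,\dots,\mathbf e_\ell)$, define

$$\Pi(s)=s^2\operatorname{diag}(i,\dots,\ell)+(d+1)\Big(vv^\top+\sum_{j>i}\mathbf e_j\mathbf e_j^\top\Big).$$

This matrix is positive definite for all $s\ge0$. For a parameter $\kappa$, set $b(s)=\Pi(s)^{-1}\mathbf e_\ell$ and $p(s)=\kappa\,\Pi(s)^{-1}\mathbf e_{\ell-1}$. Let $\Theta(s)$ be the plant

$$x^+=(Z+p\,v^\top)x+b\,u_1-s\,p\,u_2,\qquad y_1^+=u_2,\qquad y_{j+1}^+=y_j ,$$

where $y$ is absent if $d=0$.

At $s=0$ the two blocks decouple, and $b(0)=(\mathbf e_\ell-\mathbf e_i)/(d+1)$. The controllability determinant of the $x$-block is a polynomial in $\kappa$ that is nonzero at $\kappa=0$. Choose $\kappa\ge(d+1)(d+3)+1$ outside its roots. Then $\Theta(0)$ has indices $(\ell,d)$, and $\Theta(s)$ is controllable on some interval $[0,s_0]$ with $0<s_0\le1$.

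An orthogonal matrix $T$ acts on plants by $T\cdot(A,B)=(TAT^\top,TB)$. Let $\mathcal P$ consist of all $T\cdot\Theta(s)$ with $s\in[0,s_0]$.

**The gradient.** For $s>0$, let $K(s)$ be the gain $u_1=0$, $u_2=v^\top x/s$. Then $x^+=Zx$, so the closed loop is nilpotent. Each value of $u_2$ is penalized once as an input and $d$ times as a state. Therefore $P=\operatorname{diag}(P_x,P_y)$, where $P_x$ acts on $E$ as $\Pi(s)/s^2$ and $P_y=\operatorname{diag}(d,\dots,1)$.

The first row of $K+B^\top PF$ is $\mathbf e_\ell^\top Z/s^2=0$. The second row vanishes on $y$, and on $x$ it equals $\big((d+1)v-\kappa\mathbf e_\ell\big)^\top/s$.

Next, $\Sigma_{xx}=\operatorname{diag}(\ell,\dots,1)$. For $1\le j\le d$, the column $\Sigma_{xy_j}=Z^j\Sigma_{xx}v/s$ is orthogonal to $\mathbf e_i$ and $\mathbf e_\ell$. By (1), the only nonzero row of $\nabla C$ is thus the second. It equals $-2\bar v^\top/s$, where

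$$\bar v=-(d+1)(d+2)\,\mathbf e_i+(\kappa-d-1)\,\mathbf e_\ell,\qquad v^\top\bar v=\kappa-(d+1)(d+3)\ge1 .$$

**Windup.** Write $v+2\eta\bar v=\varrho\,Tv$, where $T$ is a rotation in the plane of $\mathbf e_i$ and $\mathbf e_\ell$. Then $1+\eta\le\varrho\le1+O(\eta)$ and $\|T-I\|=O(\eta)$. One update on the plant $\Theta(s)$ maps $K(s)$ to $K(s/\varrho)T^\top$.

Since $Q=I$, the update commutes with rotations of the state. Put $s_t=s_0\varrho^{-t}$ and $K_0=K(s_0)$, and choose

$$\Theta_0=\Theta(s_0),\qquad\Theta_{t+1}=T^t\cdot\Theta(s_t).$$

By induction, $K_t=K(s_t)(T^t)^\top$. The drift is $O(\eta)$ because $\Theta(s)$ is smooth. This proves nilpotency, exponential growth and the claim about limit points.

**Loss of stability.** Let $\sigma=\min\{\eta,s_0/2\}$. For large $t$, choose instead $\Theta_{t+1}=T^t\cdot\Theta(s_t+\sigma)$. The drift is still $O(\eta)$. Up to the rotation, the $x$-block under $K_t$ is $Z-(\sigma/s_t)\,p\,v^\top$ with $p=p(s_t+\sigma)$. Its characteristic polynomial is

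$$z^\ell+\frac\sigma{s_t}\sum_{j=0}^{\ell-1}\big(v^\top Z^jp\big)\,z^{\ell-1-j}.$$

The vectors $(Z^\top)^jv$ span $E$, and $p\to p(\sigma)\in E\setminus\{0\}$. Hence some coefficient tends to infinity with $t$. Schur polynomials have bounded coefficients, so $K_t$ does not stabilize this plant for large $t$. ∎
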